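# Covering Radius Bounds in the Projective Unitary Group Beyond the Volume Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $K$ points can cover the projective unitary group $\mathcal{PU}_n$ in the chordal distance. The known lower bound on the covering radius $\rho$ is a volume bound. It allows the overlap $F=n^2(1-\rho^2)^2$ to be about $\ln K$. We show that the largest attainable overlap is of order $\ln(1+K/n^2)$ for $2n\le K\le e^{n^2}$, and is zero for $K<n$. When $L=\ln(K/n^2)$ lies between $2$ and $n$, it equals $L+O(\ln L)$. For $K=n^a$ with fixed $a>2$, the volume bound therefore underestimates the covering density by a factor $n^2$, up to powers of $\ln n$. For $n=2^m$ the projective Pauli group has $\rho^2=1-1/n$, and we show that every codebook of the same size has $\rho^2\ge1-6/n$. The lower bounds on $\rho$ come from an analogue of Spencer's discrepancy theorem in which the signs are replaced by one unitary matrix. Explicit and random codebooks give the matching upper bounds.

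**Index Terms:** Projective unitary group, covering radius, covering density, Pauli group, discrepancy.

## I. Introduction

A quantum circuit of bounded size over a finite gate set realizes one of finitely many unitary matrices. Up to global phase, these matrices form a codebook in the projective unitary group $\mathcal{PU}_n$. The error made on the hardest target gate is the covering radius of this codebook.

For a single qubit, covering by arithmetic gate sets is studied in [1], and covering by the Clifford hierarchy in [2]. For general $n$, Yadav, Bayanifar and Tirkkonen [3] compute the measure $\mu(B(\rho))$ of a small chordal ball. They bound the covering radius of any $K$-point codebook through the volume inequality
$$K\,\mu(B(\rho))\ge1. \tag{1}$$
To our knowledge, no stronger general bound is available in $\mathcal{PU}_n$.

Many codebooks of interest, including the Pauli and Clifford groups considered in [3], have $\ln K\ll n^2$. Their covering radius is close to its maximum value 1, and the informative quantity is the *overlap* $F=n^2(1-\rho^2)^2$. The ratio $F/n^2$ is the process fidelity with which the codebook approximates its worst target. Even with the exact measure of the ball, (1) gives only $F\le\ln K+O(\ln\ln K)$ for large $K\le e^n$; see Lemma 1.

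Volume arguments are known to lose a factor of the dimension in other spaces. Coverings of $\mathbb R^N$ by equal balls have density $\Omega(N)$ [4]. For $K\ge2N$ linear constraints on the sphere or the discrete cube in $\mathbb R^N$, the $\ln K$ of the union bound can be replaced by $O(\ln(K/N))$ [5], [6]. Versions with complex phases are studied in [7], [8], and the matrix Spencer problem [9] concerns scalar signs attached to given matrices. These results do not settle our problem. A vector found on the ambient sphere need not be unitary, and the signs or phases of a diagonal matrix use only $n$ of the $n^2$ available parameters.

In this paper we determine how far (1) can be improved. With $F_n(K)$ the largest overlap of a codebook of at most $K$ points, we prove
$$F_n(K)=\begin{cases}0, & K<n,\\ \Theta\big(\ln(1+K/n^2)\big), & 2n\le K\le e^{n^2},\\ L+O(\ln L), & 2\le L=\ln(K/n^2)\le n.\end{cases}$$
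All implied constants are absolute. We also show that $F_n(n^2)\le36$, while the Pauli group has overlap 1.

We minimize a smoothed maximum over the group and use the second-order condition at the minimum. The idea of smoothing the maximum and moving orthogonally to the heaviest constraints comes from algorithmic discrepancy theory [10]–[12]; the closest treatment is that of Pesenti and Vladu [12]. Dimension counts at second-order critical points also appear in [13]. The main new ingredient is a trace inequality, Lemma 2. It is needed because the curvature of the unitary group differs from one tangent direction to another, so the discarded directions could carry most of it.

Section II fixes notation and states the results we cite. Section III treats the measure of large balls and proves the trace inequality. The lower bounds on the covering radius are in Section IV, and the matching codebooks are in Section V. Section VI concludes.

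## II. Preliminaries

### A. The Covering Problem

Throughout, $n\ge2$. We write $\mathcal U_n$ for the unitary group, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is an $n\times n$ complex matrix with $\|A\|\le1$. For a matrix $N$, put $\operatorname{Re}N=(N+N^{\rm H})/2$ and $\operatorname{Im}N=(N-N^{\rm H})/(2\mathrm i)$. The symbols $c_0,c_1,\dots$ denote positive absolute constants.

Points of $\mathcal{PU}_n$ are represented by unitary matrices. As in [3], the chordal distance is
$$d(U,V)=\sqrt{1-\tfrac1n|\operatorname{Tr}(U^{\rm H}V)|}.$$
The covering radius of a codebook $\mathcal C$ is $\rho(\mathcal C)=\max_U\min_{C\in\mathcal C}d(C,U)$. Its overlap is
$$F(\mathcal C)=n^2\big(1-\rho(\mathcal C)^2\big)^2=\min_{U\in\mathcal U_n}\max_{C\in\mathcal C}|\operatorname{Tr}(C^{\rm H}U)|^2 .$$
We set $F_n(K)=\max_{|\mathcal C|\le K}F(\mathcal C)$, which is nondecreasing in $K$. An upper bound on $F$ is a lower bound on $\rho$.

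With $\mu$ the Haar probability measure, the *covering density* of $\mathcal C$ is
$$|\mathcal C|\,\mu\big(B(\rho(\mathcal C))\big)=|\mathcal C|\,\Pr\{|\operatorname{Tr}U|^2\ge F(\mathcal C)\}, \tag{2}$$
where $U$ is Haar distributed.

### B. Codebooks in the Projective Unitary Group

*1) Projective Pauli group.* For $n=2^m$, the group $\widetilde{\mathcal P}_n$ consists of the $n^2$ tensor products of $I,X,Y,Z$. These form an orthogonal basis, so $\sum_P|\operatorname{Tr}(PU)|^2=n^2$ for every unitary $U$. All terms equal 1 when $U$ is the $m$-th tensor power of $\frac12(I+\mathrm i(X+Y+Z))$. Hence
$$F(\widetilde{\mathcal P}_n)=1. \tag{3}$$

*2) Truncated shift-and-clock codebooks.* Index the coordinates by $0,\dots,n-1$, and let $\Pi$ be the cyclic shift $e_a\mapsto e_{a+1}$. For $2\le s\le n$, put $\zeta=e^{2\pi\mathrm i/s}$ and
$$Z_s=\operatorname{diag}\big(\zeta^{\min\{a,s-1\}}\big)_{a=0}^{n-1},\qquad \mathcal W_s=\{\Pi^jZ_s^l:\ 0\le j<n,\ 0\le l<s\}.$$
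This codebook has $ns$ elements.

### C. Cited Results

We use three published theorems. In the first two, $U$ is Haar distributed on $\mathcal U_n$.

*Moments* [14]. The moment $\mathbb E|\operatorname{Tr}U|^{2j}$ equals the number of permutations of $j$ letters with no increasing subsequence of length greater than $n$.

*Normal approximation* [15]; see also [16, eq. (1.2)]. For some absolute $\delta>0$, the total variation distance between $\sqrt2\operatorname{Re}\operatorname{Tr}U$ and a standard normal variable is $O(n^{-\delta n})$.

*Nets for half-spaces* [17], [18]. Let $\nu$ be a probability measure on $\mathbb R^N$ and $0<p\le1/2$. With positive probability, a sample of $O(Np^{-1}\ln(1/p))$ independent points from $\nu$ meets every closed half-space of measure at least $p$.

## III. Geometry of the Projective Unitary Group

We first estimate the measure of balls of large radius. We then study quadratic forms on the tangent space.

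### A. Measure of Large Metric Balls

Write $p_n(x)=\Pr\{\operatorname{Re}\operatorname{Tr}U\ge x\}$ for Haar distributed $U$.

**Lemma 1.**

(a) For a contraction $A$ and $0\le\beta<1$, we have $\mathbb E\exp(\beta|\operatorname{Tr}(AU)|^2)\le1/(1-\beta)$. In particular, $\Pr\{|\operatorname{Tr}U|^2\ge t\}\le e(1+t)e^{-t}$ for $t\ge0$.

(b) For integers $1\le j\le n^2/15$, we have $p_n(\sqrt j/7)\ge4^{-j}/48$.

(c) For all sufficiently large $n$ and $1\le t\le2n$, we have $p_n(\sqrt t)\ge e^{-t}/(6\sqrt t)$.

*Proof.* Put $W=|\operatorname{Tr}U|^2$.

(a) Since $\mathbb EW^j\le j!$, summing the exponential series proves the first claim for unitary $A$. By the singular value decomposition, a contraction is the average of two unitary matrices, so the general case follows by convexity. The tail bound is Markov's inequality with $\beta=t/(1+t)$.

(b) The expected number of increasing subsequences of length $n+1$ in a random permutation of $j$ letters is
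$$\binom j{n+1}\frac1{(n+1)!}\le\Big(\frac{e^2j}{(n+1)^2}\Big)^{n+1}\le\frac12.$$
Thus $\mathbb EW^j\ge j!/2$. The Paley–Zygmund inequality gives
$$\Pr\{W^j\ge j!/4\}\ge\frac14\,\frac{(j!/2)^2}{(2j)!}\ge\frac{4^{-j}}{16}.$$
On this event $W\ge j/(4e)$. The phase of $\operatorname{Tr}U$ is uniform and independent of $W$. With conditional probability $1/3$ we therefore have $\operatorname{Re}\operatorname{Tr}U\ge\sqrt W/2\ge\sqrt j/7$.

(c) A standard normal variable exceeds $\sqrt{2t}$ with probability at least
$$\frac{\sqrt{2t}}{1+2t}\,\frac{e^{-t}}{\sqrt{2\pi}}\ge\frac{e^{-t}}{3\sqrt{\pi t}}.$$
The claim follows because $3\sqrt\pi<6$ and $n^{-\delta n}=o(e^{-2n}/\sqrt n)$. ∎

Summing (a) over $K$ contractions $A_i$ shows that, for each $0<\beta<1$, some unitary $U$ satisfies
$$\max_i|\operatorname{Tr}(A_iU)|^2\le\frac1\beta\ln\frac K{1-\beta}. \tag{4}$$
This is the form of the volume argument that we use when $n$ is small.

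### B. Quadratic Forms on the Tangent Space

We identify the tangent space of $\mathcal U_n$ with the real space $\mathbb H_n$ of Hermitian matrices, with the Frobenius inner product. For a quadratic form $q$ and a subspace $S$, let $\operatorname{tr}_Sq$ be the sum of $q$ over an orthonormal basis of $S$. We write $\operatorname{tr}q$ when $S=\mathbb H_n$.

An orthonormal basis of $\mathbb H_n$ is given by $E_{jj}=e_je_j^{\rm T}$ and, for $j<l$,
$$E_{jl}=\frac{e_je_l^{\rm T}+e_le_j^{\rm T}}{\sqrt2},\qquad E_{lj}=\frac{\mathrm i(e_je_l^{\rm T}-e_le_j^{\rm T})}{\sqrt2}.$$
For a symmetric set $J\subset\{1,\dots,n\}^2$, let $S(J)$ be the span of the $E_{jl}$ with $(j,l)\in J$. It has dimension $|J|$. For any complex matrix $N$, direct expansion gives
$$\sum_{(j,l)\in J}|\operatorname{Tr}(NE_{jl})|^2=\sum_{(j,l)\in J}|N_{jl}|^2,\qquad \sum_{j,l}E_{jl}NE_{jl}=\operatorname{Tr}(N)\,I. \tag{5}$$

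For Hermitian $M$, put $Q_M(H)=\operatorname{Tr}(MH^2)$. In coordinates where $M=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n$,
$$Q_M(H)=\sum_{j,l}\frac{\lambda_j+\lambda_l}2\,|H_{jl}|^2 .$$
So $Q_M$ is diagonal in the basis $E_{jl}$, with eigenvalues $(\lambda_j+\lambda_l)/2$.

For $1\le a\le(n+1)/2$, let $S_a=S(J)$, where $J$ consists of the pairs with $\min\{j,l\}\le a$ and $\max\{j,l\}\le n+1-a$. Then
$$\dim S_a=a(2n+2-3a),\qquad Q_M(H)\ge\frac{\lambda_a+\lambda_{n+1-a}}2\,\|H\|_F^2\quad\text{on }S_a. \tag{6}$$

We say that a form $q$ has *weight* $b$ if it is a finite sum $q(H)=\sum_j|\operatorname{Tr}(N_jH)|^2$ with $\sum_j\|N_j\|^2\le b$. The support of $S_a$ lies in $a$ rows and $a$ columns, and each row or column of $N_j$ has norm at most $\|N_j\|$. Hence (5) gives
$$\operatorname{tr}q\le nb,\qquad \operatorname{tr}_{S_a}q\le2ab. \tag{7}$$

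If $Q_M\le\sum_iq_i$, taking traces gives $\operatorname{Tr}M\le\sum_i\operatorname{tr}q_i/n$. The next lemma shows that the first terms of this sum can be discounted.

**Lemma 2.** Let $M$ be Hermitian. Let $q_1,\dots,q_K$ be forms of rank at most $v$, with weights $b_1,\dots,b_K$. Let $R$ be a quadratic form with $|R(H)|\le\xi\|H\|_F^2$. Suppose that
$$Q_M\le\sum_{i=1}^Kq_i+R\quad\text{on }\mathbb H_n. \tag{8}$$
Then, for every integer $1\le r<n/2$,
$$\operatorname{Tr}M\le\sum_{i=1}^K\min\Big\{1,\frac{vi}{r^2}\Big\}\Big(\frac{\operatorname{tr}q_i}n+\frac{2r}{n-2r}\,b_i\Big)+\frac{\operatorname{tr}R}n+4r\xi .$$

*Proof.* Unitary conjugation preserves ranks, weights and traces, so we may take $M$ diagonal as above. We bound its outer and middle eigenvalues separately.

*Outer eigenvalues.* Fix $a\le r$. Let $S$ be the subspace of $S_a$ on which all $q_i$ with $i\le ar/v$ vanish. This imposes at most $ar$ linear conditions, so
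$$\dim S\ge a(2n+2-3a)-ar\ge2a(n-2r)>0.$$
Take the trace of (8) over $S$ and divide by $\dim S$. Since the $q_i$ are nonnegative, (6) and (7) give
$$\lambda_a+\lambda_{n+1-a}\le\frac2{n-2r}\sum_{i>ar/v}b_i+2\xi .$$
A given index $i$ occurs on the right for at most $\min\{r,vi/r\}$ values of $a$. Therefore
$$\sum_{a=1}^r(\lambda_a+\lambda_{n+1-a})\le\frac{2r}{n-2r}\sum_i\min\Big\{1,\frac{vi}{r^2}\Big\}b_i+2r\xi. \tag{9}$$

*Middle eigenvalues.* Put $\sigma=\sum_{r<j\le n-r}\lambda_j$, so that $\sigma\le(n-2r)\lambda_r$. Let $J=\{1,\dots,n-r\}^2$. Choose a subspace $S\subset S(J)$ of dimension exactly $(n-r)^2-r^2=n^2-2rn$ on which all $q_i$ with $i\le r^2/v$ vanish.

Let $M'$ be diagonal with entries $\min\{\lambda_j,\lambda_r\}$. Then $Q_M\ge Q_{M'}$, and $Q_{M'}(H)\le\lambda_r\|H\|_F^2$ for all $H$. The orthogonal complement of $S$ in $S(J)$ has dimension $r^2$. Hence
$$\begin{aligned}\operatorname{tr}_SQ_M&\ge\operatorname{tr}_{S(J)}Q_{M'}-r^2\lambda_r\\&=(n-r)(r\lambda_r+\sigma)-r^2\lambda_r\\&=(n-r)\sigma+r(n-2r)\lambda_r\ \ge\ n\sigma .\end{aligned}$$
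The orthogonal complement of $S$ in $\mathbb H_n$ has dimension $2rn$, so $\operatorname{tr}_SR\le\operatorname{tr}R+2rn\xi$. The trace of (8) over $S$ now gives
$$\sigma\le\sum_{i>r^2/v}\frac{\operatorname{tr}q_i}n+\frac{\operatorname{tr}R}n+2r\xi .$$
Adding this to (9) proves the lemma. ∎

## IV. Covering Radius Bounds on $\mathcal{PU}_n$

In this section $A_1,\dots,A_K$ are contractions. We look for a unitary $U$ that makes every $|\operatorname{Tr}(A_iU)|$ small. Bounds for a codebook $\{C_i\}$ follow by taking $A_i=C_i^{\rm H}$.

### A. A Smoothed Maximum

Fix real parameters $k>0$ and $\eta\ge0$, and put
$$y_i(U)=|\operatorname{Tr}(A_iU)|^2+\eta\,\big|\operatorname{Tr}\big((A_iU)^2\big)\big|^2 .$$
The second term is needed only in Section IV-C. For $\beta\ge0$ and $\tau>\beta\max_iy_i(U)$, define
$$\Psi_\beta(U,\tau)=\tau-\frac1k\sum_{i=1}^K\ln\big(1-e^{\beta y_i(U)-\tau}\big).$$
This function exceeds $\tau$ and tends to infinity at the boundary of its domain. Its sublevel sets are compact, so it attains a minimum $f(\beta)$.

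Fix $\beta>0$ and a minimizer $(U,\tau)$. To describe it, replace $A_i$ by $A_iU$, so that $U=I$. Order the indices so that $y_1\ge\dots\ge y_K$. We use the notation
$$z_i=\operatorname{Tr}A_i,\qquad u_i=\operatorname{Tr}A_i^2,\qquad T_i=\bar z_iA_i+2\eta\bar u_iA_i^2,$$
$$w_i=\frac1{k(e^{\tau-\beta y_i}-1)},\qquad h_i=w_i(1+kw_i),$$
$$\bar y=\sum_iw_iy_i,\qquad V=\eta\sum_iw_i|u_i|^2 .$$

**Lemma 3.** At a minimizer, the following hold.

(a) We have $\sum_iw_i=1$, and $\min\{1,i/\ell\}\,h_i\le(1+k/\ell)\,w_i$ for every $\ell>0$.

(b) We have $\beta y_1\le f(\beta)$ and $\beta y_1\le\beta\bar y+\ln(1+K/k)$.

(c) Inequality (8) holds with
$$\begin{aligned}M&=\sum_iw_i\operatorname{Re}T_i,\\ q_i(H)&=w_i|\operatorname{Tr}(A_iH)|^2+4\eta w_i|\operatorname{Tr}(A_i^2H)|^2+2\beta h_i\big(\operatorname{Tr}(H\operatorname{Im}T_i)\big)^2,\\ R(H)&=-2\eta\sum_iw_i\operatorname{Re}\big(\bar u_i\operatorname{Tr}(A_iHA_iH)\big).\end{aligned}$$
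Here $\operatorname{Tr}M=\bar y+V$. Each $q_i$ has rank at most 4, and at most 2 if $\eta=0$.

*Proof.* The first two derivatives of $x\mapsto-\frac1k\ln(1-e^x)$ at $x=\beta y_i-\tau$ are $w_i$ and $h_i$.

(a) Stationarity in $\tau$ gives $\sum_iw_i=1$. The $w_i$ are nonincreasing, so $w_i\le1/i$. Thus $\min\{1,i/\ell\}\,kw_i\le k/\ell$, which gives the claim.

(b) We have $\beta y_1<\tau<f(\beta)$. Also $\tau=\beta y_i+\ln(1+1/(kw_i))$ for every $i$. Average this identity with weights $w_i$ and apply Jensen's inequality.

(c) Move along the curve $\epsilon\mapsto e^{\mathrm i\epsilon H}$, with primes denoting derivatives at $\epsilon=0$. Then
$$z_i'=\mathrm i\operatorname{Tr}(A_iH),\qquad z_i''=-\operatorname{Tr}(A_iH^2),$$
$$u_i'=2\mathrm i\operatorname{Tr}(A_i^2H),\qquad u_i''=-2\operatorname{Tr}(A_i^2H^2)-2\operatorname{Tr}(A_iHA_iH).$$
It follows that $y_i'=-2\operatorname{Tr}(H\operatorname{Im}T_i)$ and
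$$\begin{aligned}\tfrac12y_i''={}&|\operatorname{Tr}(A_iH)|^2+4\eta|\operatorname{Tr}(A_i^2H)|^2-\operatorname{Tr}(H^2\operatorname{Re}T_i)\\&-2\eta\operatorname{Re}\big(\bar u_i\operatorname{Tr}(A_iHA_iH)\big).\end{aligned} \tag{10}$$
At a minimum, $\beta\sum_iw_iy_i''+\beta^2\sum_ih_i(y_i')^2\ge0$. Dividing by $2\beta$ gives (8).

The value of $\operatorname{Tr}M$ follows from $\operatorname{Tr}T_i=y_i+\eta|u_i|^2$. Finally, $q_i(H)=0$ whenever $\operatorname{Tr}(A_iH)$ and $\eta\operatorname{Tr}(A_i^2H)$ both vanish, which gives the rank bounds. ∎

By (b), it suffices to bound the weighted mean $\bar y$. The obstacle is that $h_i$ is much larger than $w_i$ for the constraints nearest the barrier. By (a), the discount in Lemma 2 compensates for this.

### B. A Bound for All Cardinalities

**Theorem 1.** For any $K$ contractions $A_i$ there is a unitary $U$ with
$$\max_i|\operatorname{Tr}(A_iU)|^2\le15\ln\Big(1+\frac{1024K}{n^2}\Big).$$
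If $K\le n^2$, there is a unitary $U$ with $\max_i|\operatorname{Tr}(A_iU)|\le6$.

*Proof.* For $n=2$ all traces have modulus at most 2, and both claims hold. Let $n\ge3$, and choose
$$\eta=0,\qquad r=\lceil n/8\rceil,\qquad \ell=n^2/128,\qquad k=\ell/8 .$$
Then $\ell\le r^2/2$. Since $r\le n/3$, the number $\alpha=n/(n-2r)$ is at most 3.

In Lemma 3(c) we have $R=0$, $V=0$ and $\|\operatorname{Im}T_i\|^2\le y_i$. So $q_i$ has weight $b_i=w_i+2\beta h_iy_i$. Lemma 2 with $v=2$, together with (7) and Lemma 3(a), gives
$$\bar y\le\alpha\sum_i\min\{1,i/\ell\}(w_i+2\beta h_iy_i)\le\alpha\min\{1,K/\ell\}+\tfrac94\alpha\beta\,\bar y .$$
Take $\beta=4\theta/(9\alpha)$ with $0<\theta<1$, and put $x=K/k=1024K/n^2$. By Lemma 3(b),
$$y_1\le\frac{\alpha\min\{1,x/8\}}{1-\theta}+\frac{9\alpha\ln(1+x)}{4\theta}.$$
For the best choice of $\theta$ this reads
$$y_1\le\alpha\Big(\sqrt{\min\{1,x/8\}}+\tfrac32\sqrt{\ln(1+x)}\Big)^2. \tag{11}$$
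By concavity, $\min\{1,x/8\}\le\ln(1+x)/\ln9$. The first claim follows from $3\big((\ln9)^{-1/2}+3/2\big)^2<15$.

Now let $K\le n^2$. If $n\ge100$, then $2r\le0.27n$ and $\alpha<1.37$. In this case (11) gives
$$y_1\le1.37\big(1+\tfrac32\sqrt{\ln1025}\big)^2<34.$$
If $n<100$, then (4) with $\beta=1/2$ gives the bound $2\ln(2n^2)<20$. ∎

**Corollary 1.** Every codebook in $\mathcal{PU}_n$ with at most $n^2$ points has $\rho^2\ge1-6/n$. For $n=2^m$, the projective Pauli group has $\rho^2=1-1/n$.

*Proof.* Use $\rho^2=1-\sqrt F/n$ with Theorem 1 and (3). ∎

### C. The Leading Constant

For large $K/n^2$, the argument above loses a factor 2 even with the best parameters. The reason is that $\|\operatorname{Im}(\bar z_iA_i)\|_F^2$ can be as large as $n|z_i|^2$. It is at most about half of this when $\operatorname{Tr}A_i^2$ is small. Taking $\eta>0$ keeps these traces small at the minimizer.

**Theorem 2.** Let $L=\ln(K/n^2)\ge2$. For any $K$ contractions $A_i$ there is a unitary $U$ with
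$$\max_i|\operatorname{Tr}(A_iU)|^2\le L+c_1\ln L .$$

*Proof.* By Theorem 1 we may assume that $L$ exceeds a large absolute constant. If $n<L^3$, then $\ln K\le L+6\ln L$, and (4) with $\beta=1-1/L$ proves the claim. So assume $n\ge L^3$, and choose
$$r=\lceil n/L^2\rceil,\qquad \eta=r^{-2},\qquad \ell=r^2/4,\qquad k=r^2/L .$$
Then $L\le r\le2n/L^2$, $\eta\le L^{-2}$ and $k/\ell=4/L$.

*Step 1: an inequality at each minimizer.* Let $0<\beta\le1$, and put $\gamma=\max_i|u_i|/n\le1$. By the Cauchy–Schwarz inequality,
$$\|T_i\|^2\le(|z_i|+2\eta|u_i|)^2\le(1+4\eta)y_i.$$
Thus $q_i$ has weight $b_i=(1+4\eta)(w_i+2\beta h_iy_i)$.

For the trace of $q_i$ we use the sharper estimate
$$2\|\operatorname{Im}(\bar z_iA_i)\|_F^2=|z_i|^2\|A_i\|_F^2-\operatorname{Re}(\bar z_i^2u_i)\le n(1+\gamma)|z_i|^2 .$$
It gives
$$2\|\operatorname{Im}T_i\|_F^2\le n\big(\sqrt{1+\gamma}\,|z_i|+2\sqrt2\,\eta|u_i|\big)^2\le n(1+\gamma+8\eta)y_i .$$
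Hence, by (5),
$$\frac{\operatorname{tr}q_i}n\le(1+4\eta)w_i+\beta(1+\gamma+8\eta)h_iy_i .$$

Next consider $R$. Since $|\operatorname{Tr}(A_iHA_iH)|\le\|H\|_F^2$, we may take $\xi=2\eta\sum_iw_i|u_i|\le2\sqrt{\eta V}$. Then
$$4r\xi\le8\sqrt V\le V+16 .$$
The second identity in (5) gives
$$\operatorname{tr}R=-2\eta\sum_iw_i\operatorname{Re}(\bar u_iz_i^2)\le2\eta n\,\bar y .$$

Apply Lemma 2 with $v=4$, and then Lemma 3(a). Both $\eta$ and $2r/(n-2r)$ are $O(L^{-2})$, so
$$\bar y+V\le1+O(L^{-2})+\beta\Big(1+\frac4L\Big)\big(1+\gamma+O(L^{-2})\big)\bar y+2\eta\bar y+V+16 .$$
The terms $V$ cancel. For large $L$ we obtain
$$\big(1-\beta(1+\gamma)-9/L\big)\,\bar y\le18. \tag{12}$$

*Step 2: removing $\gamma$.* Put $\beta_*=1-11/L$. Suppose that $0<\beta\le\beta_*$ and $f(\beta)\le2L$. If $\beta\le1/3$, then (12) with $\gamma\le1$ gives $\bar y\le60$. If $\beta\ge1/3$, then Lemma 3(b) gives $\eta|u_i|^2\le y_1\le6L$, so $\gamma\le r\sqrt{6L}/n\le1/L$. In both cases
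$$\bar y\le\frac{60}{1-\beta-10/L}. \tag{13}$$

*Step 3: integration in $\beta$.* The function $f$ is nondecreasing. It is also Lipschitz: if $y_{\max}$ bounds all the $y_i$ on $\mathcal U_n$ and $\epsilon>0$, then
$$\Psi_{\beta+\epsilon}(U,\tau+\epsilon y_{\max})\le\Psi_\beta(U,\tau)+\epsilon y_{\max}.$$
For a minimizer $(U,\tau)$ at $\beta$, the smooth function $\beta'\mapsto\Psi_{\beta'}(U,\tau)$ touches $f$ from above at $\beta$. Its derivative there is $\bar y$. Hence $f'(\beta)=\bar y$ wherever $f$ is differentiable.

Taking $\tau=\ln(1+K/k)$ and using $K/k\le L^5e^L$, we get
$$f(0)\le\ln(1+K/k)+1\le L+5\ln L+2 .$$
For any $\beta\le\beta_*$ with $f(\beta)\le2L$, integration of (13) now gives
$$f(\beta)\le L+65\ln L+2 .$$
The right side is smaller than $2L$. By continuity, $f$ never reaches $2L$ on $[0,\beta_*]$, so this bound holds at $\beta_*$. At a minimizer for $\beta_*$, Lemma 3(b) yields
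$$\max_i|z_i|^2\le y_1\le f(\beta_*)/\beta_*\le L+O(\ln L).\qquad∎$$

### D. Codebooks with Fewer than $n$ Points

**Proposition 1.** Every codebook in $\mathcal{PU}_n$ with $K<n$ points has covering radius 1.

*Proof.* First let $n\ne3$. Choose $U$ minimizing $\sum_i|\operatorname{Tr}(C_i^{\rm H}U)|^2$, and put $A_i=C_i^{\rm H}U$ and $z_i=\operatorname{Tr}A_i$. By (10) with $\eta=0$,
$$Q_M(H)\le\sum_i|\operatorname{Tr}(A_iH)|^2,\qquad M=\sum_i\operatorname{Re}(\bar z_iA_i).$$
Suppose that $\operatorname{Tr}M=\sum_i|z_i|^2$ is positive. Then $\lambda_a+\lambda_{n+1-a}>0$ for some $a\le(n+1)/2$. By (6), $Q_M$ is positive definite on $S_a$. The form on the right has rank at most $2K$, so $\dim S_a\le2n-2$.

On the other hand, $a(2n+2-3a)$ is concave in $a$, so
$$\dim S_a\ge\min\{2n-1,(n+1)^2/4\}>2n-2,$$
where the last step uses $(n+1)^2/4-(2n-2)=(n-3)^2/4$. This contradiction shows that all $z_i$ vanish.

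For $n=3$ there are at most two codewords. After a translation and a conjugation they are diagonal, and the cyclic shift is orthogonal to them. ∎

## V. Codebooks Meeting the Bounds

### A. Explicit Codebooks

On a sphere, fewer vectors than the dimension always have overlap zero. In $\mathcal{PU}_n$, already $2n$ codewords give a positive overlap, because each column of a unitary target has unit norm.

**Proposition 2.** For $2\le s\le n$ we have $F(\mathcal W_s)\ge(s-1)/n$. Consequently, $F_n(K)\ge K/(3n^2)$ for $2n\le K\le n^2$.

*Proof.* With row indices taken modulo $n$,
$$\operatorname{Tr}\big((\Pi^jZ_s^l)^{\rm H}U\big)=\sum_{a=0}^{n-1}\zeta^{-l\min\{a,s-1\}}U_{a+j,a}.$$
By Parseval's identity, the mean over $l$ of its squared modulus is at least $\sum_{a=0}^{s-2}|U_{a+j,a}|^2$. The mean of this over $j$ is $(s-1)/n$, which proves the first claim. For the second, take $s=\lfloor K/n\rfloor\ge2$ and use $s-1\ge(s+1)/3>K/(3n)$. ∎

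### B. Random Codebooks

**Proposition 3.** Let $x>0$ and $0<p\le1/2$ satisfy $p_n(x)\ge p$. Then $F_n(K)\ge x^2$ for all $K\ge c_0n^2p^{-1}\ln(1/p)$.

*Proof.* View the Haar measure as a measure on $\mathbb C^{n\times n}=\mathbb R^{2n^2}$. For each unitary $U$, the half-space $\{C:\operatorname{Re}\operatorname{Tr}(C^{\rm H}U)\ge x\}$ has measure $p_n(x)\ge p$. The net theorem of Section II-C gives a set of at most $c_0n^2p^{-1}\ln(1/p)$ unitary matrices meeting all these half-spaces. ∎

### C. Optimal Overlap and Covering Density

**Theorem 3.** For all $n\ge2$, the following hold.

(a) If $1\le K<n$, then $F_n(K)=0$.

(b) If $2n\le K\le e^{n^2}$, then
$$c_2\ln(1+K/n^2)\le F_n(K)\le c_3\ln(1+K/n^2).$$

(c) If $L=\ln(K/n^2)$ satisfies $2\le L\le n$, then $|F_n(K)-L|\le c_4\ln L$.

*Proof.* Part (a) is Proposition 1. The upper bounds in (b) and (c) follow from Theorems 1 and 2, using $\ln(1+1024x)\le1024\ln(1+x)$.

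Consider the lower bound in (b). For $K\le n^2$ it is Proposition 2. For $K\ge n^2$, monotonicity gives $F_n(K)\ge1/3$, which suffices while $L=\ln(K/n^2)$ is bounded. For large $L$, take $j=\lfloor L/15\rfloor\le n^2/15$ and $p=4^{-j}/48$. Then $c_0p^{-1}\ln(1/p)\le e^L$. Lemma 1(b) and Proposition 3 give $F_n(K)\ge j/49$.

For the lower bound in (c), we may assume that $L$, and hence $n$, is large. Take $t=L-2\ln L$ and $p=e^{-t}/(6\sqrt t)$. Then
$$c_0p^{-1}\ln(1/p)=O(e^LL^{-1/2}),$$
which is at most $e^L$. Lemma 1(c) and Proposition 3 give $F_n(K)\ge t$. ∎

**Corollary 2.** If $2\le L=\ln(K/n^2)\le n$, the smallest covering density of a $K$-point codebook in $\mathcal{PU}_n$ lies between $n^2L^{-c_5}$ and $n^2L^{c_5}$.

*Proof.* Every such codebook has overlap at most $t=L+c_1\ln L$. For large $n$ we have $t\le2n$. By (2) and Lemma 1(c), its density is at least
$$\frac{Ke^{-t}}{6\sqrt t}=\frac{n^2L^{-c_1}}{6\sqrt t}.$$
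For bounded $n$, the lower bound follows from (1) after enlarging $c_5$.

By Theorem 3(c), some $K$-point codebook has overlap at least $t'=\max\{0,L-c_4\ln L\}$. By Lemma 1(a), its density is at most $eK(1+t')e^{-t'}\le e\,n^2(1+L)L^{c_4}$. ∎

Table I compares Theorem 3 with the volume bound for codebooks of polynomial size.

**Table I.** Overlap for $K=\lfloor n^a\rfloor$, with $a$ fixed and $n\to\infty$.

| Exponent | Upper bound from (1) | True value of $F_n(K)$ |
|---|---|---|
| $0<a<1$ | $(a+o(1))\ln n$ | $0$ |
| $1<a\le2$ | $(a+o(1))\ln n$ | $\Theta(n^{a-2})$ |
| $a>2$ | $(a+o(1))\ln n$ | $(a-2)\ln n+O(\ln\ln n)$ |

## VI. Conclusion

We determined the optimal value of $1-\rho^2$ for $K$-point codebooks in $\mathcal{PU}_n$, up to absolute constant factors, for $2n\le K\le e^{n^2}$. We also found its exact asymptotics when $K/n^2\to\infty$ and $K\le n^2e^n$. The answer is governed by $K/n^2$ rather than by $K$, as the volume bound would suggest. Among codebooks of its size, the Pauli group is optimal within a factor 6 in $1-\rho^2$.

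Three questions remain open. We do not know whether the factor 6 can be replaced by 1, which would make the Pauli group an exactly optimal covering; a similar sharp constant for complex phases is considered in [7]. The smallest cardinality with $\rho<1$ is located only between $n$ and $2n$. Finally, Corollary 2 improves on (1) only while $L$ is below a fixed power of $n$, and we have not shown that a density of order $n^2$ is necessary for the small balls studied in [3].

## References

[1] O. Parzanchevski and P. Sarnak, "Super-Golden-Gates for PU(2)," *Adv. Math.*, vol. 327, 2018.

[2] I. Teixeira and D. Meyer, "Deep holes in the Clifford hierarchy," arXiv:2608.08403, 2026.

[3] B. P. Yadav, M. Bayanifar, and O. Tirkkonen, "Distance and distortion bounds in the projective unitary group with respect to chordal distance," arXiv:2510.09765, 2025.

[4] H. S. M. Coxeter, L. Few, and C. A. Rogers, "Covering space with equal spheres," *Mathematika*, vol. 6, 1959.

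[5] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[6] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[7] T. Kobos and M. Varivoda, "A complex analogue of Spencer's six standard deviations theorem and the complex Banach–Mazur distance," arXiv:2602.12868, 2026.

[8] N. Guillen and V. A. Kobzar, "The Komlós conjecture for complex discrepancy," arXiv:2609.15071, 2026.

[9] E. Akbas and S. Sra, "A proof of the matrix Spencer conjecture," arXiv:2608.28816, 2026.

[10] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[11] N. Bansal, A. Laddha, and S. Vempala, "A unified approach to discrepancy minimization," in *Proc. APPROX/RANDOM*, 2022.

[12] L. Pesenti and A. Vladu, "Discrepancy minimization via regularization," in *Proc. SODA*, 2023, arXiv:2211.05509.

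[13] N. Boumal, V. Voroninski, and A. S. Bandeira, "The non-convex Burer–Monteiro approach works on smooth semidefinite programs," in *Proc. NIPS*, 2016.

[14] E. M. Rains, "Increasing subsequences and the classical groups," *Electron. J. Combin.*, vol. 5, R12, 1998.

[15] K. Johansson, "On random matrices from the compact classical groups," *Ann. of Math.*, vol. 145, 1997.

[16] K. Johansson and G. Lambert, "Multivariate normal approximation for traces of random unitary matrices," arXiv:2002.01879, 2020.

[17] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.

[18] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.
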